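# The Limits of Samplers in Log-Linear Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Direct Preference Optimization (DPO), the rule that samples response pairs affects how fast gradient descent converges. For tabular policies, Shi, Zhou and Du gave a sampler with quadratic convergence and suggested an extension to log-linear policies. We determine how far this extension goes for $A$ responses with independent Gaussian features in dimension $d$. There are two sharp thresholds. If $d$ is below $\sqrt{2A\ln A}$ or above $4A^2\ln A$, a reward-free sampler converges ***quadratically*** from every initialization. Between them, every stationary sampler that is continuous at the optimum is at best ***linear***, even if it knows the reward. Away from the thresholds, the best linear rate is $(1+o(1))\,2\sqrt{Ad}/(A+d)$. When $d/A$ tends to a positive constant other than $1$, bounded time-varying samplers gain nothing over Chebyshev learning rates at any fixed horizon.

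## 1 Introduction

DPO (Rafailov et al., 2023) aligns a policy by fitting it to pairwise preferences. In its online form, the learner also decides which pairs to compare. Shi et al. (2024) showed that this decision can change the order of convergence. With a tabular softmax policy and exact gradients, uniform sampling converges linearly, whereas their sampler `DPO-Mix-P` converges quadratically.

A tabular policy has a separate parameter for each response, so it is natural to ask what survives when responses share parameters. Shi et al. propose log-linear policies as the next case. They note that a small set of responses with spanning features identifies the optimal policy, and view this as evidence that their results may extend. Their lower bound does not decide the matter, since it concerns one sampler on one three-armed instance.

We study all samplers at once, using standard Gaussian features. These features have identity population covariance, so any obstruction comes from the finite pool of responses. The answer is not monotone in the dimension: quadratic convergence is possible, then impossible, then possible again.

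**Contributions.**

- **Two sharp thresholds.** Quadratic convergence is lost at $d=\sqrt{2A\ln A}$ and returns at $d=4A^2\ln A$. Both constants are exact. The first threshold corresponds to about $d^2/(4\ln d)$ responses, although $d+1$ already identify the policy. See Theorem 3.
- **Exact rates between the thresholds.** We find the best contraction factor over all regular samplers, and its analogue for time-varying schedules. `DPO-Mix-P` attains both once its learning rates are tuned. See Theorems 4 and 5.
- **A matching sampler.** For arbitrary features, whenever some regular sampler converges quadratically, a reward-free one does so globally. It is found by a linear program. See Theorems 1 and 2.

## 2 Related Work

**Samplers and convergence of DPO.** The closest work is Shi et al. (2024), whose inverse-curvature weights and clipping we reuse. Nika et al. (2024) analyze gradient descent for log-linear DPO on a fixed dataset. Feng et al. (2025) choose samplers that align the DPO gradient with the value gradient. Kim et al. (2026) prove linear convergence in the number of rounds of on-policy DPO, and Han et al. (2026) give matching statistical bounds for pair selection. To our knowledge, no earlier work determines the best gradient-descent rate over all samplers for log-linear DPO.

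**Scalable frames.** A family of vectors is *scalable* if nonnegative weights put it in isotropic position. Kutyniok et al. (2013) introduced this notion and its dual characterization, which is our Lemma 1. Casazza and Chen (2017) and Jambulapati et al. (2020) study the best condition number obtainable by reweighting. Chen et al. (2015) bound the probability that independent random vectors are scalable. Our vectors are the $\binom A2$ differences of only $A$ points, so they are strongly dependent.

**Random geometry.** Graph Laplacians correspond to simplices without obtuse dihedral angles (Fiedler, 2011). Our second threshold is therefore the dimension at which a Gaussian simplex becomes acute. Eisenberg and Sullivan (1996) treat triangles, and the extreme-angle estimate we need is of the kind studied by Cai et al. (2013). Our dual certificate starts from a sum of rank-one matrices, as in ellipsoid fitting (Potechin et al., 2023). We repair it by *sprinkling*, the device of reserving independent randomness that is familiar from random graphs. Chebyshev learning rates are due to Young (1953).

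## 3 Preliminaries

**Notations.** We write $\sigma$ for the sigmoid and $\ell=\ln A$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Euclidean or operator norm, the Frobenius norm and the nuclear norm. The standard basis vectors of $\mathbb R^A$ are $e_a$, and $P=I-\mathbf 1\mathbf 1^\top/A$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $A\to\infty$, with $d=d(A)$.

### 3.1 Log-Linear Policies

Response $a\in[A]$ has a feature $\phi_a\in\mathbb R^d$, and these features are the distinct rows of a matrix $\Phi$. The policy is
$$\pi_\theta(a)\propto\pi_{\rm ref}(a)\exp\langle\theta,\phi_a\rangle .$$
Put $v_{ab}=\phi_a-\phi_b$, $\mathcal V=\operatorname{span}\{v_{ab}\}$ and $D=\max\|v_{ab}\|$. Only the component of $\theta$ in $\mathcal V$ affects the policy, so we work in $\mathcal V$. Tabular policies are the case $\phi_a=e_a$.

### 3.2 DPO with Samplers

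Let $r(a)=r_0+\langle u^\star,\phi_a\rangle$ with $u^\star\in\mathcal V$. For a regularization coefficient $\beta>0$ and symmetric pair weights $\pi^{\mathsf s}$, the exact loss under Bradley–Terry preferences is
$$\mathcal L(\theta)=-\sum_{a\ne b}\pi^{\mathsf s}(a,b)\,\sigma\big(r(a)-r(b)\big)\ln\sigma\big(\beta\langle\theta,v_{ab}\rangle\big).$$
The weights are held fixed when differentiating. Set $u=\beta\theta$, and absorb the learning rate $\eta$ into $w_{ab}=\eta\beta^2\pi^{\mathsf s}(a,b)$. A gradient step is then
$$u^{(t+1)}=u^{(t)}+\sum_{a<b}w_{ab}\Big[\sigma(\langle u^\star,v_{ab}\rangle)-\sigma(\langle u^{(t)},v_{ab}\rangle)\Big]v_{ab}.\tag{1}$$
The error is $h^{(t)}=u^\star-u^{(t)}$. The quantity tracked by Shi et al. is $\delta(a,b;\theta^{(t)})=\langle h^{(t)},v_{ab}\rangle$.

**Definition 1 (Regular sampler).** A regular sampler is a map $u\mapsto(w_{ab}(u))_{a<b}$ with nonnegative values that is continuous at $u^\star$. It may depend arbitrarily on the features and on the true reward.

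**Remark 1.** This class contains on-policy sampling and the three samplers of Shi et al., with any learning rate. `DPO-Unif` has constant weights, `DPO-Mix-R` has $w_{ab}\propto1/\sigma'(\langle u^\star,v_{ab}\rangle)$, and `DPO-Mix-P` has $w_{ab}\propto1/\sigma'(\langle u,v_{ab}\rangle)$.

**Definition 2 (Optimal contraction factor).** For $c=(c_{ab})_{a<b}\ge0$, let
$$L_c=\sum_{a<b}c_{ab}(e_a-e_b)(e_a-e_b)^\top,\qquad M(c)=\Phi^\top L_c\Phi=\sum_{a<b}c_{ab}v_{ab}v_{ab}^\top .$$
Define $\rho(c)=\|I_{\mathcal V}-M(c)\|$ and $\rho^\star=\min_{c\ge0}\rho(c)$.

The minimum exists because the matrices $M(c)$ form a finitely generated cone.

**Definition 3 (Frame sampler).** `DPO-Frame`$(c)$ uses $w_{ab}(u)=c_{ab}\,g(\langle u,v_{ab}\rangle)$, where
$$g(s)=\max\left\{\frac1{\sigma'(\min\{|s|,1\})},\ \frac{s}{\sigma(s)-1/2}\right\},\qquad g(0)=4 .$$

**Remark 2.** On $[-1,1]$ we have $g=1/\sigma'$, as in `DPO-Mix-P`. The second term keeps the steps large enough far from the optimum. The sampler does not use the reward.

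Our question is the following.

> ***For which $A$ and $d$ can a sampler make $h^{(t)}$ vanish quadratically, and what is the best rate otherwise?***

## 4 Main Results

We first show that $\rho^\star$ governs convergence for arbitrary features. We then compute it for Gaussian features, which is the main work. The following condition is assumed throughout.

**Condition 1.** The reward is linear as in Section 3.2, and $r(a)\in[0,1]$ for every $a$.

### 4.1 For Arbitrary Features

The function $g$ cancels the secant slope of the sigmoid up to a relative error of $1/2$ everywhere, and exactly at the optimum. Hence (1) stays close to the linear map $h\mapsto(I-M(c))h$. The proof is in Appendix B.1.

**Theorem 1 (Upper bound of `DPO-Frame`).** *From any initialization, `DPO-Frame`$(c)$ satisfies*
$$\|h^{(t+1)}\|\le\Big[\rho(c)+(1+\rho(c))\min\big\{\tfrac12,\,3D\|h^{(t)}\|\big\}\Big]\|h^{(t)}\| .$$
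*If $\rho(c)=0$ and $T_0=\max\{0,\lceil\log_2(6D\|h^{(0)}\|)\rceil\}$, then $|\delta(a,b;\theta^{(T_0+T)})|\le2^{-2^T}$ for all $a,b$ and $T\ge0$.*

Conversely, every regular sampler has a linearization of the form $I-M(c)$. An invariant cone carries its slowest mode over to the nonlinear iteration. The proof is in Appendix B.2.

**Theorem 2 (Lower bound for every regular sampler).** *Fix a regular sampler and $0<\mu<\rho^\star$. For every direction $z$ outside a proper subspace of $\mathcal V$, there are $\varepsilon,C>0$ such that every run with $h^{(0)}$ parallel to $z$ satisfies*
$$\|h^{(T)}\|\ge\mu^T\|h^{(0)}\|/C$$
*as long as $\|h^{(0)}\|,\dots,\|h^{(T-1)}\|\le\varepsilon$.*

Thus some regular sampler converges quadratically from all nearby initializations if and only if $\rho^\star=0$. For tabular policies, $c_{ab}=1/A$ gives $\rho(c)=0$.

### 4.2 For Gaussian Features

From now on $\phi_1,\dots,\phi_A$ are independent $N(0,I_d)$ vectors. Rescaling all features by the same factor does not change $\rho^\star$.

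By duality, $\rho^\star>0$ exactly when some traceless symmetric $Q$ on $\mathcal V$ satisfies
$$\phi_a^\top Q\phi_a+\phi_b^\top Q\phi_b>2\phi_a^\top Q\phi_b\quad\text{for all }a\ne b .$$
Suppose $d\ll A$ and $\|Q\|_F=1$. Aligning $Q$ with the sample covariance raises the mean of $\phi_a^\top Q\phi_a$ to about $d/\sqrt A$. On the other hand, a typical response has a partner with $\phi_a^\top Q\phi_b\approx\sqrt{2\ln A}$. These two values meet at the first threshold. The difficulty is that $Q$ depends on the data and may have a large low-rank part.

When $d\ge A-1$, there is only one candidate for $L_c$. After scaling by $d$, its off-diagonal entries for large $d$ are $-1/A$ plus fluctuations whose maximum is about $2\sqrt{\ln A/d}$. They all become negative at the second threshold. The full proof is in Appendix C.

**Theorem 3 (Two sharp thresholds).** *Fix $\varepsilon\in(0,1)$. The following hold w.h.p.*

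*(a) If $d\le(1-\varepsilon)\sqrt{2A\ln A}$, then $\rho^\star=0$.*

*(b) If $(1+\varepsilon)\sqrt{2A\ln A}\le d\le(1-\varepsilon)\,4A^2\ln A$, then $\rho^\star>0$.*

*(c) If $d\ge(1+\varepsilon)\,4A^2\ln A$, then $\rho^\star=0$.*

Well inside range (b), every vector $e_a-e_b$ has nearly the same mass on the top and bottom singular subspaces of $P\Phi$. No choice of pairs can then favor the slow directions over the fast ones. The proof is in Appendix D.1.

**Theorem 4 (Optimal linear rate).** *If $d/\sqrt{A\ln A}\to\infty$ and $d=o(A^2/\ln A)$, then w.h.p.*
$$\rho^\star=(1+o(1))\,\frac{2\sqrt{Ad}}{A+d}.$$
*Constant weights $c$ attain this value asymptotically. It is therefore the local rate of `DPO-Mix-P` with its best learning rate.*

Finally, we let the sampler change over time. A *schedule* chooses its weights $w^{(t)}$ as a function of $(u^{(0)},\dots,u^{(t)})$ that is continuous at $(u^\star,\dots,u^\star)$. Put
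$$c^{(t)}_{ab}=w^{(t)}_{ab}(u^\star,\dots,u^\star)\,\sigma'(\langle u^\star,v_{ab}\rangle).$$
The schedule is *$B$-bounded* if $\|M(c^{(t)})\|\le B$ for every $t$. Locally nonexpansive steps have $B=2$, and we allow any constant $B$.

The matrices $M(c^{(t)})$ need not commute, so the classical polynomial lower bound does not apply directly. We reduce to finitely many schedules and show that each behaves like a polynomial on average. The proof is in Appendix D.2.

**Theorem 5 (Lower bound for schedules).** *Let $d/A\to\gamma\in(0,\infty)\setminus\{1\}$, and fix $T\ge1$ and $B$. W.h.p., all $B$-bounded schedules simultaneously satisfy*
$$\limsup_{h^{(0)}\to0}\frac{\|h^{(T)}\|}{\|h^{(0)}\|}\ \ge\ \frac{2\gamma^{T/2}}{1+\gamma^T}-o(1).$$
*If $B\ge(1+\sqrt\gamma)^2/(1-\sqrt\gamma)^2$, then `DPO-Mix-P` with Chebyshev learning rates is $B$-bounded and attains this value up to $o(1)$.*

## 5 Implications for Sampler Design

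**Size of the response pool.** For $A>d$, the first threshold reads $A\approx d^2/(4\ln d)$. A pool of independent Gaussian responses therefore identifies the optimal policy long before it supports quadratic convergence.

**When reweighting helps.** If $\dim\mathcal V\ge2$, the nonzero singular values of $P\Phi$ are almost surely distinct, so `DPO-Mix-P` itself is at best linear. In ranges (a) and (c), solving the linear program $M(c)=I_{\mathcal V}$, $c\ge0$ restores quadratic convergence. In the range of Theorem 4, redesigning the sampler improves the contraction factor only by a factor $1+o(1)$.

**Samplers without continuity.** A one-step bound needs no regularity. Fix a point $u$ with all $|\langle u,v_{ab}\rangle|<1$, and any weights $w$ chosen without knowledge of the reward. Put $c_{ab}=w_{ab}\sigma'(\langle u,v_{ab}\rangle)$, and let $u^\star\to u$ along an eigenvector of $I-M(c)$ whose eigenvalue has largest modulus. By (1), the error ratio tends to $\rho(c)\ge\rho^\star$.

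## 6 Conclusion

For Gaussian log-linear policies, the quadratic convergence of tabular DPO extends below $d=\sqrt{2A\ln A}$ and above $d=4A^2\ln A$, and fails in between. Well inside that interval, the sampler of Shi et al. is already asymptotically optimal.

Three limitations remain. 1) We use exact gradients, and the thresholds are proved for isotropic Gaussian features. 2) The lower bounds are local, and the multi-step ones assume continuity at the optimum. 3) Theorem 5 treats fixed horizons and bounded steps. Some limit on the horizon is necessary, since cycling the learning rate through all reciprocal eigenvalues removes the linear term after $\dim\mathcal V$ steps.

# Appendix

## A Technical Lemmas

We use the following published facts. Asymptotic inequalities are asserted for all sufficiently large $A$.

**(F1)** (Boucheron et al., 2013.) Let $\xi$ be a standard Gaussian vector. For symmetric $H$ and $x>0$,
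$$\mathbb P\big(|\xi^\top H\xi-\operatorname{tr}H|>2\|H\|_F\sqrt x+2\|H\|x\big)\le2e^{-x}.$$
Also $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$ for locally Lipschitz $f$. If $f$ is $\tau$-Lipschitz, then $\mathbb P(f<\mathbb Ef-x)\le e^{-x^2/(2\tau^2)}$.

**(F2)** (Davidson and Szarek, 2001.) For $N\ge m$, the singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.

**(F3)** (Marchenko and Pastur, 1967; Bai and Yin, 1988.) Let $\lambda_i$ be the squares of these singular values. If $m\to\infty$ and $m/N$ converges in $[0,1]$, the empirical law of $(\lambda_i-N-m)/(2\sqrt{Nm})$ converges in probability to a law on $[-1,1]$ with positive density on $(-1,1)$.

**(F4)** (Tropp, 2012.) Let $Y_i$ be independent positive semidefinite $n\times n$ matrices with $\|Y_i\|\le R$ and $\|\sum\mathbb EY_i\|\le\mu$. For $x\ge e\mu$, we have $\mathbb P(\|\sum Y_i\|\ge x)\le n(e\mu/x)^{x/R}$.

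**(F5)** (Meckes, 2019.) If $O$ is Haar distributed on $SO(n)$, $n\ge3$, and $f$ is $\tau$-Lipschitz in Frobenius norm, then $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-nx^2/(C\tau^2)}$ for an absolute constant $C$.

By (F1), if $d\ge\ell$, each pair $a,b$ satisfies
$$\big|\langle\phi_a,\phi_b\rangle-d\,\mathbb 1_{a=b}\big|\le C\sqrt{d\ell}\tag{2}$$
with probability at least $1-2A^{-5}$. Hence w.h.p. all pairs do.

Call a traceless symmetric operator $Q$ on $\mathcal V$ a *certificate* if $v_{ab}^\top Qv_{ab}>0$ for all $a\ne b$.

**Lemma 1 (Kutyniok et al., 2013).** *A certificate exists if and only if $\rho^\star>0$.*

*Proof.* By Gordan's alternative, no certificate exists exactly when a nontrivial nonnegative combination of the traceless parts of the $v_{ab}v_{ab}^\top$ vanishes. This says that some $M(c)$ is a positive multiple of $I_{\mathcal V}$. ∎

**Lemma 2 (Monotonicity).** *If $\mathcal V=\mathbb R^d$ and $\rho^\star=0$, then $\rho^\star=0$ after deleting any proper subset of the feature coordinates.*

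*Proof.* Take a principal submatrix of $M(c)=I_d$. ∎

For Gaussian features with $d\le A-1$, we have $\mathcal V=\mathbb R^d$ almost surely.

## B Proofs for Arbitrary Features

### B.1 Theorem 1: Convergence of `DPO-Frame`

Let $\kappa(s,y)=\int_0^1\sigma'(ts+(1-t)y)\,dt$ be the secant slope of $\sigma$, and let $m(s,y)=g(s)\kappa(s,y)$. We claim that for $|y|\le1$,
$$|m(s,y)-1|\le\min\{\tfrac12,\,3|s-y|\}.\tag{3}$$

With $f(x)=\sinh(x)/x$,
$$\kappa(s,y)=\frac{f((s-y)/2)}{4\cosh(s/2)\cosh(y/2)}.$$
Since $\ln f$ is $1$-Lipschitz, $\kappa(s,y)/\kappa(s,0)$ lies between the two numbers $e^{\pm|y|/2}/\cosh(y/2)=1\pm\tanh(|y|/2)$. Both belong to $[\frac12,\frac32]$. The second term in $g$ is $1/\kappa(s,0)$. The first term, multiplied by $\kappa(s,y)$, is at most $1/(4\sigma'(1))<\frac32$. Thus $m\in[\frac12,\frac32]$.

Since $\ln\sigma'$ is $1$-Lipschitz, so are $\ln g$ and $\ln\kappa(\cdot,y)$. As $m(y,y)=1$, we get $|m-1|\le\frac32|\ln m|\le3|s-y|$. This proves (3).

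Put $m_{ab}=m(\langle u^{(t)},v_{ab}\rangle,\langle u^\star,v_{ab}\rangle)$. Then (1) becomes
$$h^{(t+1)}=\Big(I-M(c)-\sum_{a<b}c_{ab}(m_{ab}-1)v_{ab}v_{ab}^\top\Big)h^{(t)}.$$
The sum lies between $\pm\max|m_{ab}-1|\,M(c)$ in the semidefinite order, and $\|M(c)\|\le1+\rho(c)$. Together with (3), this gives the first assertion.

If $\rho(c)=0$, then $x_t=3D\|h^{(t)}\|$ satisfies $x_{t+1}\le\min\{x_t/2,x_t^2\}$. So $x_{T_0}\le\frac12$ and $x_{T_0+T}\le2^{-2^T}$. Finally, $|\delta(a,b;\theta^{(t)})|\le x_t$. ∎

### B.2 Theorem 2: Lower Bound for Regular Samplers

Let $c_{ab}=w_{ab}(u^\star)\sigma'(\langle u^\star,v_{ab}\rangle)$. By continuity, (1) gives
$$h^{(t+1)}=(I-M(c))h^{(t)}+o(\|h^{(t)}\|).\tag{4}$$
Write $\rho=\rho(c)>\mu$. Let $\mathcal U$ be the sum of the eigenspaces of $I-M(c)$ for the eigenvalues $\pm\rho$. Let $\rho'<\rho$ be its norm on $\mathcal U^\perp$. Denote by $x_t$ and $y_t$ the norms of the components of $h^{(t)}$ in $\mathcal U$ and $\mathcal U^\perp$.

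If $z\notin\mathcal U^\perp$, then $y_0\le Kx_0$ for some $K=K(z)\ge1$. Choose $\zeta>0$ with $\rho-\zeta\ge\max\{\mu,\rho'+\zeta\}$. Choose $\varepsilon$ so that the remainder in (4) is at most $\zeta\|h^{(t)}\|/(1+K)$ whenever $\|h^{(t)}\|\le\varepsilon$.

If $y_t\le Kx_t$ and $\|h^{(t)}\|\le\varepsilon$, then
$$x_{t+1}\ge(\rho-\zeta)x_t\ge\mu x_t,\qquad y_{t+1}\le(\rho'K+\zeta)x_t\le Kx_{t+1}.$$
Induction proves the theorem with $C=1+K$. ∎

## C Proof of Theorem 3

### C.1 Quadratic Convergence Below the First Threshold

By dropping one response and slightly decreasing $\varepsilon$, we may assume that $A$ is even. By Lemma 2, we may take $d=\lfloor(1-\varepsilon)\sqrt{2A\ell}\rfloor$. Split $[A]$ into halves $\mathcal Y_1,\mathcal Y_2$, and set
$$\Gamma=\sqrt{2\ell},\qquad\omega=e^{\sqrt\ell},\qquad\tau=\omega/\sqrt d .$$
Note that $\omega$ exceeds every fixed power of $\ell$, while $\omega=A^{o(1)}$. All error terms below are uniform in $Q$.

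**Step 1: a good event.** Let $\Sigma=\Phi^\top\Phi/A$. Let $\bar\phi$ and $\bar\phi_2$ be the feature means over $[A]$ and $\mathcal Y_2$. W.h.p., (2) and the following hold.

- (i) $\|\Sigma-I\|\le3\sqrt{d/A}$, and $\|\bar\phi\|,\|\bar\phi_2\|\le2\sqrt{d/A}$.
- (ii) $\|\Sigma-I\|_F\le(1-\varepsilon)\Gamma+o(1)$.
- (iii) $\frac1A\sum_a|\langle z,\phi_a-\bar\phi\rangle|\ge\|z\|/2$ for every $z$.
- (iv) $\frac1A\sum_a(\phi_a^\top Q\phi_a)^2\le16\ell^2$ for every traceless symmetric $Q$ with $\|Q\|_F=1$.

Item (i) follows from (F1) and (F2). For (ii), $\mathbb E\|\Sigma-I\|_F^2=d(d+1)/A$, and (F1) gives $\operatorname{Var}\|\Sigma-I\|_F\le4\mathbb E\|\Phi\|^2/A^2=O(1/A)$.

For (iii), symmetrization and contraction give
$$\mathbb E\sup_{\|z\|=1}\Big|\frac1A\sum_a|\langle z,\phi_a\rangle|-\sqrt{2/\pi}\Big|=O(\sqrt{d/A}),$$
and centering costs at most $\|\bar\phi\|=o(1)$.

For (iv), let $X_a$ be the traceless part of $\phi_a\phi_a^\top$. Apply (F4) to $\mathbb 1\{\|\phi_a\|^2\le2d\}\,X_a\otimes X_a$ with $R=4d^2$, $\mu=2A$ and $x=8d^2\ell\le16A\ell^2$. The failure probability is at most $d^2e^{-2\ell}=o(1)$, and all the indicators equal $1$ under (2).

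**Step 2: the shape of a certificate.** Fix a deterministic $A^{-2}$-net $\mathcal N$ of the traceless symmetric matrices of Frobenius norm $1$, with $|\mathcal N|\le(3A^2)^{d^2}=e^{O(A\ell^2)}$. On the good event $\|v_{ab}\|^2\le A$. So if a certificate exists, some $Q\in\mathcal N$ satisfies
$$Z_{ab}:=v_{ab}^\top Qv_{ab}\ge-1/A\quad\text{for all }a,b.\tag{5}$$

For $Q\in\mathcal N$, write $Q=Q_1+Q_2$, where $Q_1$ is the spectral part with eigenvalues of modulus greater than $\tau$. The ranges of $Q_1$ and $Q_2$ are orthogonal, $\|Q_1\|_*\le1/\tau$, and $\|Q_2\|\le\tau$. Put $s=\|Q_2\|_F$, $q_a=\phi_a^\top Q\phi_a$ and $\bar q=\frac1A\sum_aq_a$. By (i) and (ii),
$$\bar q=\langle Q,\Sigma-I\rangle\le\frac{3\sqrt{d/A}}\tau+s\|\Sigma-I\|_F\le(1-\varepsilon)s\Gamma+o(1).\tag{6}$$

We next show that (5) forces $s$ to be not too small. Let $\tilde\phi_a=\phi_a-\bar\phi$. Apply (iii) with $z=Q\tilde\phi_b$, then Minkowski's inequality and (iii) for each row of $Q$:
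$$\frac1{A^2}\sum_{a,b}|\tilde\phi_a^\top Q\tilde\phi_b|\ge\frac1{2A}\sum_b\|Q\tilde\phi_b\|\ge\frac14 .$$
We have $(PZP)_{ab}=-2\tilde\phi_a^\top Q\tilde\phi_b$, and the map $Z\mapsto PZP$ increases the mean absolute entry by a factor of at most $4$. So the mean of $|Z_{ab}|$ is at least $1/8$.

The mean of $Z_{ab}$ is $2\bar q-2\bar\phi^\top Q\bar\phi=2\bar q+o(1)$. Therefore (5) implies $\bar q\ge1/16-o(1)$, and (6) gives
$$s\Gamma\ge1/20.\tag{7}$$

**Step 3: an estimate for all net points.** Fix $Q\in\mathcal N$ satisfying (7), which is a deterministic condition. In this step we do not condition on the good event.

For $b\in\mathcal Y_2$, let $z_b=Q_2\phi_b$ and $\hat z_b=z_b/\|z_b\|$. Call $b$ *typical* if $\|z_b\|\ge(1-\varepsilon/4)s$. The function $\phi\mapsto\|Q_2\phi\|$ is $\tau$-Lipschitz and has mean at least $s-\tau$. Since $s/\tau\ge A^{1/4-o(1)}$, (F1) shows that each $b$ is atypical with probability at most $e^{-\omega^2}$. These events are independent.

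Say that distinct typical $b,b'$ *conflict* if $\langle\hat z_b,\hat z_{b'}\rangle>\omega^{-3}$. For $a\in\mathcal Y_1$, define
$$p_{ab}=2\phi_a^\top Q_1\phi_b-q_b,\qquad\bar p_a=\frac2A\sum_{b\in\mathcal Y_2}p_{ab},$$
$$\mathcal T_a=\{b\in\mathcal Y_2\text{ typical}:\ p_{ab}\ge\bar p_a-1/\ell\}.$$
If $\mathcal T_a$ has a conflict-free subset of size $n_0=\lceil A/\omega^{12}\rceil$, let $\mathcal T_a'$ be the lexicographically first one. Call $a$ *unlucky* if $\mathcal T_a'$ exists and
$$\max_{b\in\mathcal T_a'}\langle\phi_a,\hat z_b\rangle<(1-\varepsilon/4)\Gamma .$$

Condition on $(\phi_b)_{b\in\mathcal Y_2}$ and $(Q_1\phi_a)_{a\in\mathcal Y_1}$. This fixes the sets $\mathcal T_a'$. The projections of the $\phi_a$, $a\in\mathcal Y_1$, onto the range of $Q_2$ remain independent standard Gaussians. So the unlucky events are conditionally independent, and each concerns $n_0$ standard normals with correlations at most $\omega^{-3}$.

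Compare these normals with $\omega^{-3/2}\xi_0+\sqrt{1-\omega^{-3}}\,\xi_i$, where the $\xi_i$ are independent standard normals. By Slepian's inequality, the conditional probability of being unlucky is at most
$$\mathbb P(\xi_0<-\omega^{3/2})+\mathbb P\Big(\max_{1\le i\le n_0}\xi_i<(1-\varepsilon/5)\Gamma\Big)\le e^{-\omega^3/2}+\exp\big(-A^{1-(1-\varepsilon/5)^2-o(1)}\big)\le e^{-\omega^2}.$$

The probability of having more than $A/\omega$ atypical responses, or more than $A/\omega$ unlucky ones, is therefore at most $2\cdot2^Ae^{-A\omega}=o(1/|\mathcal N|)$. W.h.p., neither happens for any $Q\in\mathcal N$ satisfying (7).

**Step 4: the contradiction.** Work on the events of Steps 1 and 3. Suppose that $Q\in\mathcal N$ satisfies (5), and hence (7).

First we bound the number $k$ of responses $b'$ that conflict with a given typical $b$. The vector $y=Q_2\hat z_b/\tau$ has norm at most $1$, and each such $b'$ satisfies
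$$\langle y,\phi_{b'}\rangle=\frac{\langle\hat z_b,z_{b'}\rangle}\tau\ge\frac s{2\tau\omega^3}\ge\frac{\sqrt d}{\omega^5}.$$
Summing over these $b'$ and using (2),
$$k^2d/\omega^{10}\le\Big\|\sum_{b'}\phi_{b'}\Big\|^2\le2kd+Ck^2\sqrt{d\ell}.$$
Hence $k\le4\omega^{10}$.

Next, $\frac1A\sum_a\|Q_1\phi_a\|^2=\operatorname{tr}(Q_1^2\Sigma)\le2$. So all but $2A/\ell^4$ responses satisfy $\|Q_1\phi_a\|\le\ell^2$. For such an $a\in\mathcal Y_1$, (i) and (iv) give
$$\frac2A\sum_{b\in\mathcal Y_2}p_{ab}^2\le32\ell^4+64\ell^2\le33\ell^4 .$$
By Cantelli's inequality, the fraction of $b\in\mathcal Y_2$ with $p_{ab}\ge\bar p_a-1/\ell$ is at least $\ell^{-2}/(\ell^{-2}+33\ell^4)\ge\ell^{-7}$. Thus $|\mathcal T_a|\ge A/(2\ell^7)-A/\omega\ge A/\omega$. By the bound on conflicts, greedy selection shows that $\mathcal T_a'$ exists.

Let $\bar q_1,\bar q_2$ be the means of $q_a$ over $\mathcal Y_1,\mathcal Y_2$. For the same $a$, (i) gives $\bar p_a=2\phi_a^\top Q_1\bar\phi_2-\bar q_2=-\bar q_2+o(1)$. If $a$ is not unlucky, some $b\in\mathcal T_a'$ therefore satisfies
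$$-\frac1A\le Z_{ab}=q_a-p_{ab}-2\langle\phi_a,z_b\rangle\le q_a+\bar q_2-2(1-\varepsilon/2)s\Gamma+o(1).$$

This lower bound on $q_a$ holds for all but $3A/\ell^4$ members of $\mathcal Y_1$. We average it over $\mathcal Y_1$. By (iv) and Cauchy–Schwarz, the exceptions contribute $O(1/\ell)$. Hence
$$\bar q=\tfrac12(\bar q_1+\bar q_2)\ge(1-\varepsilon/2)s\Gamma-o(1).$$
Together with (6), this gives $s\Gamma=o(1)$, contradicting (7). So no certificate exists, and Lemma 1 proves part (a). ∎

### C.2 Construction of a Certificate Above the First Threshold

Here we prove part (b) for $d\le A-1$. By Lemma 2, we may take $d=\lceil(1+\varepsilon)\sqrt{2A\ell}\rceil$. Put $\varepsilon'=\varepsilon/2$, and split the coordinates into two independent blocks of sizes
$$d_1=\lceil(1+\varepsilon')\sqrt{2A\ell}\rceil,\qquad d_2=d-d_1\ge(\varepsilon/3)\sqrt{2A\ell}.$$
The first block will handle most responses, and the second will repair the rest.

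**A calculation for one block.** Let $x_a\in\mathbb R^k$ be the features in one block, and let $\mathcal B\subseteq[A]$ be independent of them. Define
$$X_i=x_ix_i^\top-\frac{\|x_i\|^2}kI,\qquad Q_{\mathcal B}=\frac1{k^2}\sum_{i\in\mathcal B}X_i,\qquad R_{ab}=\frac1{k^2}\sum_{i\in\mathcal B\setminus\{a,b\}}x_a^\top X_ix_b .$$
The matrix $Q_{\mathcal B}$ is traceless. By (2) in dimension $k$, we have $x_a^\top X_ax_b/k^2=\mathbb 1_{a=b}+o(1)$. So w.h.p., for all $a\ne b$,
$$\tfrac12(x_a-x_b)^\top Q_{\mathcal B}(x_a-x_b)=\tfrac12(\mathbb 1_{a\in\mathcal B}+\mathbb 1_{b\in\mathcal B})+\tfrac12(R_{aa}+R_{bb})-R_{ab}+o(1).\tag{8}$$

Now condition on $x_a,x_b$, allowing $a=b$. Then $x_a^\top X_ix_b=x_i^\top Hx_i$, where $H$ is the traceless part of $\frac12(x_ax_b^\top+x_bx_a^\top)$. If $x_a,x_b$ satisfy (2), then
$$\|H\|^2\le\|H\|_F^2\le(1+\mathbb 1_{a=b}+o(1))\,k^2/2 .$$
Apply (F1) to the block-diagonal quadratic form $R_{ab}$. For each fixed $y\in(0,3]$, with probability at least $1-3A^{-y}$,
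$$|R_{ab}|\le\sqrt{(1+\mathbb 1_{a=b})\,y}\;\frac{\sqrt{2|\mathcal B|\ell}}k+o(1).\tag{9}$$

**The first block.** Take $\mathcal B=[A]$ and call the resulting matrix $Q'$. Put $\zeta=\varepsilon'/8$. Call $a$ *bad* if $|R_{aa}|>\zeta$, or if $|R_{ab}|>1-2\zeta$ for some $b\ne a$.

Use (9) with $y=\zeta^2/2$ on the diagonal and $y=1+\varepsilon'/2$ off it. Since $\sqrt{1+\varepsilon'/2}<(1+\varepsilon')(1-2\zeta)$, the expected number of bad responses is at most $3A^{1-\zeta^2/2}+3A^{1-\varepsilon'/2}$. So w.h.p. there are $o(A)$ of them.

If neither $a$ nor $b$ is bad, the value of (8) is at least $\zeta-o(1)$. By (9) with $y=3$ and a union bound, w.h.p. it is at least $1-\sqrt6-\sqrt3-o(1)>-4$ for every pair.

**The second block.** Take $\mathcal B$ to be the set of bad responses, which is independent of this block, and call the resulting matrix $Q''$. Since $|\mathcal B|=o(A)$, (9) with $y=3$ shows that w.h.p. all the $R_{ab}$ of this block are $o(1)$. Its expression (8) is then $\frac12(\mathbb 1_{a\in\mathcal B}+\mathbb 1_{b\in\mathcal B})+o(1)$.

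Let $Q=Q'\oplus10Q''$, which is traceless. Then $\frac12v_{ab}^\top Qv_{ab}\ge\zeta-o(1)$ if neither response is bad, and $\frac12v_{ab}^\top Qv_{ab}\ge1-o(1)$ otherwise. So $Q$ is a certificate. ∎

### C.3 The Second Threshold

Let $d\ge A-1$ and $K=P\Phi\Phi^\top P$. Write the compact singular value decomposition as $P\Phi=U\Lambda^{1/2}V^\top$. Since $L_c=PL_cP$,
$$M(c)=V\Lambda^{1/2}U^\top L_cU\Lambda^{1/2}V^\top.\tag{10}$$
Almost surely the columns of $U$ span $\mathbf 1^\perp$. Thus $M(c)=I_{\mathcal V}$ exactly when $L_c$ is the pseudoinverse $K^+$. As $K^+\mathbf 1=0$,
$$\rho^\star=0\iff K^+_{ab}\le0\ \text{ for all }a\ne b.\tag{11}$$

**Case $A-1\le d\le A^2/16$.** Suppose the condition in (11) holds. Then
$$z:=\Phi^\top K^+e_1=K^+_{11}(\phi_1-x)$$
for some $x\in\operatorname{conv}\{\phi_2,\dots,\phi_A\}$, and $K^+_{11}>0$. Also $P\Phi z=KK^+e_1=Pe_1$. So $z$ is orthogonal to $\mathcal V'=\operatorname{span}\{v_{ab}:a,b\ge2\}$, which has dimension $n=A-2$. Consequently, the projection of $\phi_1$ onto $\mathcal V'$ lies in the projection of that convex hull.

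Condition on $\phi_2,\dots,\phi_A$. By (F2), w.h.p. the matrix they form has norm at most $3\sqrt d$. The projected hull is then the image of the standard simplex under a linear map of norm at most $3\sqrt d$. The standard simplex has $n$-volume $\sqrt{n+1}/n!$, so the Gaussian measure of the projected hull is at most
$$\frac{\sqrt{n+1}\,(3\sqrt d)^n}{n!\,(2\pi)^{n/2}}\le\sqrt{n+1}\left(\frac{3e}{4\sqrt{2\pi}}\cdot\frac An\right)^n .$$
This tends to $0$, because $3e/(4\sqrt{2\pi})<0.82$. Hence $\rho^\star>0$ w.h.p.

**Case $d\ge A^2/16$.** Let $E=\Phi\Phi^\top/d-I$. By (F2), w.h.p. $\|E\|=O(\sqrt{A/d})$. The Neumann series on $\mathbf 1^\perp$ gives, in operator norm,
$$dK^+=P-PEP+O(A/d).$$
We have $|(PEP)_{ab}-E_{ab}|\le3\|E\|/\sqrt A$ and $A/d\le4/\sqrt d$. Therefore, uniformly over $a\ne b$,
$$dK^+_{ab}=-\frac1A-\frac{\langle\phi_a,\phi_b\rangle}d+O(d^{-1/2}).$$

Let $\psi_{ab}=-\sqrt d\,\langle\phi_a,\phi_b\rangle/(\|\phi_a\|\|\phi_b\|)$. Each $\psi_{ab}$ is a standard normal multiplied by $\sqrt d/\|\phi_b\|$. By (2), $\mathbb P(\psi_{ab}>x\sqrt\ell)=A^{-x^2/2+o(1)}$ for fixed $x\in(0,3)$.

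By rotation invariance, the $\psi_{ab}$ with $a<b$ are pairwise independent. Apply a union bound for $x>2$, and Chebyshev's inequality to the number of exceedances for $x<2$. This gives $\max\psi_{ab}=(2+o(1))\sqrt\ell$ w.h.p. Using (2) again,
$$\max_{a\ne b}dK^+_{ab}=-\frac1A+(2+o(1))\sqrt{\frac\ell d}.$$
This is positive for $d\le(1-\varepsilon)4A^2\ell$ and negative for $d\ge(1+\varepsilon)4A^2\ell$. With (11), this completes parts (b) and (c). ∎

## D Proofs of the Optimal Rates

### D.1 Theorem 4: Optimal Linear Rate

Let $m=\min\{A-1,d\}$, $N=\max\{A-1,d\}$ and $\rho_0=2\sqrt{Nm}/(N+m)$. The hypotheses give $m^2/(N\ell)\to\infty$, that is, $\sqrt{\ell/m}=o(\rho_0)$. By passing to subsequences, we may assume that $m/N$ converges.

As a map into $\mathbf 1^\perp$, $P\Phi$ is a standard Gaussian matrix. Let $\lambda_1\ge\dots\ge\lambda_m$ be its squared singular values. Formula (10) holds for every $d$.

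**Upper bound.** Take $c_{ab}=1/(A(N+m))$, so that $L_c=P/(N+m)$. The eigenvalues of $M(c)$ are $\lambda_i/(N+m)$. By (F2) with $x=m^{1/4}$, w.h.p. $\rho(c)\le(1+o(1))\rho_0$.

**Lower bound.** Fix $\zeta\in(0,1)$. By (F3), there is a constant $\nu>0$ such that, with $k=\lceil\nu m\rceil$, w.h.p.
$$\frac{\lambda_k}{N+m}\ge1+(1-\zeta)\rho_0,\qquad\frac{\lambda_{m-k+1}}{N+m}\le1-(1-\zeta)\rho_0 .$$

Let $U_+$ and $U_-$ be the first and last $k$ columns of $U$. Each spans a uniformly random $k$-dimensional subspace of $\mathbf 1^\perp$. The squared projection of a unit vector onto such a subspace has the law of $\sum_{i\le k}\xi_i^2/\sum_{i\le A-1}\xi_i^2$. By (F1), w.h.p. all pairs satisfy
$$\|U_\pm^\top(e_a-e_b)\|^2=\frac{2k}{A-1}\Big(1+O(\sqrt{\ell/k})\Big).$$
Summing with nonnegative weights gives, simultaneously for every $c$,
$$\operatorname{tr}(U_-^\top L_cU_-)\le\Big(1+O(\sqrt{\ell/k})\Big)\operatorname{tr}(U_+^\top L_cU_+).$$

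Take an optimal $c$, and note that $\rho^\star\le1$. By (10),
$$(1-\rho^\star)\Lambda^{-1}\preceq U^\top L_cU\preceq(1+\rho^\star)\Lambda^{-1}.$$
Combining the last two displays,
$$\frac{1-\rho^\star}{1+\rho^\star}\le\Big(1+O(\sqrt{\ell/k})\Big)\frac{\lambda_{m-k+1}}{\lambda_k}\le\frac{1-(1-\zeta)\rho_0}{1+(1-\zeta)\rho_0}+o(\rho_0).$$
The map $x\mapsto(1-x)/(1+x)$ is its own inverse, and it is decreasing and $2$-Lipschitz on $[0,\infty)$. Hence $\rho^\star\ge(1-\zeta-o(1))\rho_0$. Since $\zeta$ is arbitrary and $\rho_0\sim2\sqrt{Ad}/(A+d)$, the theorem follows. ∎

### D.2 Theorem 5: Time-Varying Samplers

Linearizing as in (4) and inducting on $t$ shows that the limit superior in the theorem equals
$$\big\|(I-M(c^{(T-1)}))\cdots(I-M(c^{(0)}))\big\|.$$
Put $G=P\Phi/\sqrt A$, and let $S=G^\top G$ act on $\mathcal V$. By (F2) and (F3), w.h.p. the spectrum of $S$ lies within $o(1)$ of
$$J=[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2],$$
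and any fixed interval centered in $J$ contains $\Omega(A)$ eigenvalues.

**Step 1: reduction to doubly stochastic matrices.** Suppose $\|M(c)\|\le B$. By (2),
$$B\|\phi_a\|^2\ge\phi_a^\top M(c)\phi_a\ge\sum_{b\ne a}c_{ab}\langle\phi_a,v_{ab}\rangle^2\ge(1-o(1))\,d^2\,(L_c)_{aa}.$$
So $(L_c)_{aa}\le B'/A$ for a positive constant $B'=B'(B,\gamma)$. Then $W=I-(A/B')L_c$ is doubly stochastic, and $M(c)=B'G^\top(I-W)G$. It suffices to bound from below the norm of
$$\Pi(G)=\prod_{t=1}^T\big(I_{\mathcal V}-B'G^\top(I-W_t)G\big),$$
simultaneously for all doubly stochastic $W_1,\dots,W_T$.

Let $O$ be an independent Haar rotation of $\mathbf 1^\perp$. Then $OG$ has the same law as $G$ and gives the same $S$. We may therefore fix a $G$ with the spectral properties above and study $\Pi(OG)$.

**Step 2: the mean is a polynomial in $S$.** Fix the $W_t$ and expand the product. Each term other than the identity is a multiple of $G^\top Y_1XY_2\cdots XY_jG$. Here $1\le j\le T$, $X=GG^\top$, and each $Y_i$ has the form $O^\top(I-W_t)O$ on $\mathbf 1^\perp$.

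The map $\Psi(X)=\mathbb E_O[Y_1XY_2\cdots XY_j]$ is polynomial of degree at most $j-1$. It satisfies $\Psi(RXR^\top)=R\Psi(X)R^\top$ for every rotation $R$. The following standard argument from invariant theory determines its form.

Take $X=\operatorname{diag}(x_i)$. Sign changes of determinant $1$ show that $\Psi(X)$ is diagonal. Signed permutations show that $\Psi(X)_{ii}$ is one fixed polynomial in $x_i$ and the other eigenvalues, symmetric in the latter. A symmetric polynomial in the other eigenvalues is a polynomial in their power sums $\operatorname{tr}X^k-x_i^k$. Thus $\Psi(X)$ is a univariate polynomial in $X$ of degree at most $j-1$, with coefficients depending on the traces.

Since $G^\top X^iG=S^{i+1}$, we obtain
$$\mathbb E_O\,\Pi(OG)=p(S),\qquad\deg p\le T,\quad p(0)=1,$$
where $p$ depends on $G$ and the $W_t$.

**Step 3: uniform concentration.** Let $y_0,\dots,y_T$ be the extremal points of the degree-$T$ Chebyshev polynomial rescaled to $J$. Fix a small $\zeta>0$. Let $E_j$ be the spectral projection of $S$ for $[y_j-\zeta,y_j+\zeta]$, which has rank $k_j=\Omega(A)$. Define
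$$F_j=\operatorname{tr}\big(E_j\Pi(OG)\big)/k_j .$$
Then $|F_j|\le\|\Pi(OG)\|$. All factors of $\Pi$ have bounded norm, so $F_j$ has Lipschitz constant at most $Ck_j^{-1/2}$ as a function of the rotation. By (F5),
$$\mathbb P(|F_j-\mathbb EF_j|>\zeta)\le e^{-\Omega(A^2)}.$$

Take a union bound over $j$ and the $(A!)^T$ tuples of permutation matrices. The difference $F_j-\mathbb EF_j$ is affine in each $W_t$. By Birkhoff's theorem, w.h.p. $|F_j-\mathbb EF_j|\le\zeta$ then holds for all doubly stochastic tuples.

**Step 4: Chebyshev's bound.** Every polynomial of degree at most $T$ with $p(0)=1$ satisfies the classical alternation bound
$$\max_j|p(y_j)|\ge\mathsf T_T\Big(\frac{1+\gamma}{2\sqrt\gamma}\Big)^{-1}=\frac{2\gamma^{T/2}}{1+\gamma^T},$$
where $\mathsf T_T$ is the Chebyshev polynomial. By Step 2, $\mathbb EF_j$ is an average of values of $p$ at points within $\zeta$ of $y_j$. Lagrange interpolation gives
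$$|\mathbb EF_j-p(y_j)|\le C'\zeta\max_i|p(y_i)|,$$
with $C'$ depending only on $\gamma$ and $T$. Hence, w.h.p. and for all tuples,
$$\|\Pi(OG)\|\ge(1-C'\zeta)\frac{2\gamma^{T/2}}{1+\gamma^T}-\zeta .$$
Since $\zeta$ is arbitrary, the lower bound follows.

**Attainment.** Let $s_0,\dots,s_{T-1}$ be the roots of the rescaled Chebyshev polynomial. Run `DPO-Mix-P` with $c^{(t)}_{ab}=1/(A^2s_t)$, so that $M(c^{(t)})=S/s_t$. The roots lie in the interior of $J$, so w.h.p. this schedule is $B$-bounded for the stated $B$. The product $\prod_t(I-S/s_t)$ is that Chebyshev polynomial, normalized to equal $1$ at $0$ and evaluated at $S$. Its norm is $2\gamma^{T/2}/(1+\gamma^T)+o(1)$. ∎
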